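# A Short Proof That Data Augmentation Learns Invariance in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network can be steered toward invariance by restricting its architecture or by augmenting its training data. Duan and Montúfar showed that, for deep linear networks with the squared loss, the two methods have the same global optima and the same critical points, although the function space is non-convex. Their proof solves both problems in closed form and matches the answers. We give a proof of a few lines that solves neither. Averaging a matrix over the group cannot raise its rank, and by Jensen's inequality it strictly lowers the augmented loss unless the matrix is already invariant. The argument covers every finite group, every real representation, and every differentiable strictly convex loss. We also recover their explicit formulas and their results on regularization, correcting the count of critical points and the hypothesis for continuity of the regularization path.

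## 1. Introduction

In many learning tasks the correct output does not change when the input is rotated, shifted, or permuted. Such a symmetry can be built into the model (Cohen & Welling, 2016), taught through transformed copies of the data (Chen et al., 2020), or encouraged by a penalty. For a strictly convex objective on a vector space, a classical averaging argument shows that the augmented optimum is invariant. In non-convex problems, minimizers can break the symmetry (see, e.g., Arjevani, 2024).

Linear networks with a narrow layer are a basic non-convex test case, since they represent the matrices of bounded rank. The main theorem of Duan & Montúfar (2025, Theorem 3.9) says that augmentation and hard-wiring have the same global optima in this model, for unitary representations of finite cyclic groups. Their Proposition 3.10 extends the conclusion to critical points. Their proof expresses each optimum through a truncated singular value decomposition (SVD). It then identifies the two expressions using six lemmas, a complex diagonalization of the representation, and a block pseudoinverse computation.

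We ask whether the two problems can be compared without being solved. They can, because the group acts on only one side of the matrix. Every linear combination of the transforms $W\rho(g)$ has the form $WK$, and so has rank at most that of $W$. The classical averaging argument therefore never leaves the function space.

### 1.1 Contributions

Numbered references to Duan & Montúfar, and our comments on their statements, concern the arXiv version.

- We prove that augmentation and hard-wiring have the same global optima (Theorem 3.1), and the same critical points and local minima (Theorem 3.4). Both proofs rest on one use of Jensen's inequality. They need no matrix decomposition, no cyclicity or unitarity, and no assumption on singular values.
- We obtain the limit of the regularization path, and its continuity wherever the optimum is unique, by compactness (Theorem 3.3). The full-rank hypothesis of their Theorem 3.6 does not suffice for continuity (Example 4.1), but the conclusion holds for almost all targets (Proposition 3.8).
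- For completeness, we derive the explicit optima and critical points of all three problems (Proposition 3.6). None of the three theorems depends on this computation.

### 1.2 Related Work

**Loss landscapes.** Baldi & Hornik (1989) described the critical points of two-layer linear networks under the squared loss. Trager et al. (2020) studied the problem in function space, where the optimum is given by Eckart & Young (1936). Our Lemma A.1 is a version of their Theorem 28. We include the standard proof, and use the lemma only for the explicit formulas.

**Training dynamics.** Nordenfors et al. (2025) compare augmented and constrained gradient flows. Under a compatibility condition, they show that the two have the same stationary points among equivariant parameters. The second step in our proof of Theorem 3.4 is a statement of this kind, in the tradition of the symmetric criticality principle of Palais (1979). Such statements do not address non-invariant points, which our first step excludes.

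**Invariance and data augmentation.** The closest earlier argument is that of Lyle et al. (2020). Their Proposition 5 uses Jensen's inequality to show that averaging a predictor does not increase its augmented risk. Their Proposition 3 gives invariance of the augmented optimum for unconstrained linear models with a strictly convex loss. Our inequality (2) is theirs, together with its equality case. What we add is that the average, and the whole line leading to it, respect the rank bound, and that this settles the comparison of all critical points.

For least squares without a rank bound, Lawrence et al. (2025) and Klintebäck et al. (2026) identify the augmented and invariant estimators by block-diagonalizing the normal equations. With a rank bound, the only earlier proof we know is that of Duan & Montúfar.

## 2. Preliminaries

All matrices are real. We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $M^+$ for the pseudoinverse.

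### 2.1 Invariance and Averaging

Let $\rho$ be a representation of a finite group $\mathcal G$ on $\mathbb R^{d_0}$. A matrix $W\in\mathbb R^{d_L\times d_0}$ is *invariant* if $W\rho(g)=W$ for all $g\in\mathcal G$. Put

$$\Pi=\frac1{|\mathcal G|}\sum_{g\in\mathcal G}\rho(g).$$

Since $g\mapsto gh$ permutes $\mathcal G$, we have $\Pi\rho(h)=\Pi$ for every $h$. Thus $W\Pi$ is always invariant, and $W\Pi=W$ when $W$ is invariant.

### 2.2 Deep Linear Neural Networks

A linear network with widths $d_0,\dots,d_L$ computes $x\mapsto W_L\cdots W_1x$. With $r=\min_j d_j\ge1$, its function space is

$$\mathcal M_r=\{W\in\mathbb R^{d_L\times d_0}:\operatorname{rank}W\le r\}.$$

Let $\mathcal M_r^{inv}$ be the set of invariant matrices in $\mathcal M_r$. Given data $X\in\mathbb R^{d_0\times n}$ and $Y\in\mathbb R^{d_L\times n}$, the loss is

$$\mathcal L(W)=\tfrac1n\|WX-Y\|^2 .$$

Like Duan & Montúfar, we assume throughout that $XX^{\mathrm T}$ is invertible. Then $W\mapsto WX$ is injective, so $\mathcal L$ is strictly convex and has compact sublevel sets.

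### 2.3 Critical Points under a Rank Bound

A feasible point $W$ is *critical* for an objective $f$ if $(f\circ\gamma)'(0)=0$ for every smooth feasible curve $\gamma$ on an interval $(-\varepsilon,\varepsilon)$ with $\gamma(0)=W$. Local minimizers are critical. A critical point is a *saddle* if $(f\circ\gamma)''(0)$ takes both signs as $\gamma$ varies.

At a smooth point of the feasible set, criticality is the usual condition that the gradient be normal. Near a matrix $A$ of rank exactly $r$, the matrices of rank at most $r$ form a manifold with tangent space $\{HA+AK\}$, where $H$ and $K$ range over square matrices (Harris, 1992, Lecture 14). Only Lemma A.1 uses this description.

## 3. Main Results

### 3.1 Global Optimum with Constraints and with Data Augmentation

Hard-wiring and data augmentation lead to the problems

$$\min_{W\in\mathcal M_r^{inv}}\ \mathcal L(W),\tag{inv}$$

$$\min_{W\in\mathcal M_r}\ \mathcal L^{da}(W),\qquad \mathcal L^{da}(W)=\frac1{|\mathcal G|}\sum_{g\in\mathcal G}\mathcal L(W\rho(g)).\tag{da}$$

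By definition,

$$\mathcal L^{da}(W)=\mathcal L(W)\quad\text{for invariant }W.\tag{1}$$

The following theorem contains Theorem 3.9 of Duan & Montúfar. It is proved in Appendix A.1.

**Theorem 3.1.** *Problems (inv) and (da) have the same set of global minimizers.*

The reason is that replacing a non-invariant $W$ by $W\Pi$ keeps it feasible and strictly lowers $\mathcal L^{da}$.

**Remark 3.2.** The minimizer need not be unique, and $\rho$ need not be unitary. The proof uses no property of $\mathcal L$ other than strict convexity.

### 3.2 Global Optimum with Regularization

Fix a matrix $G$ such that $WG=0$ exactly when $W$ is invariant. For a cyclic group with generator $g$, one can take $G=I-\rho(g)$. For $0\le\lambda<\infty$, consider

$$\min_{W\in\mathcal M_r}\ \mathcal L_\lambda(W),\qquad \mathcal L_\lambda(W)=\mathcal L(W)+\lambda\|WG\|^2 .\tag{reg}$$

Let $\mathcal O(\lambda)$ be its set of global minimizers, and let $\mathcal O(\infty)$ be that of (inv). These sets are nonempty, because the feasible sets are closed and the objectives have compact sublevel sets. The next result is proved in Appendix A.2.

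**Theorem 3.3.** *Let $\lambda_j\in[0,\infty)$ tend to $\lambda\in[0,\infty]$, and let $W_j\in\mathcal O(\lambda_j)$. Then the distance from $W_j$ to $\mathcal O(\lambda)$ tends to zero. In particular, any path of minimizers is continuous at each $\lambda$ where the minimizer is unique. If (inv) has a unique minimizer, the path converges to it as $\lambda\to\infty$.*

### 3.3 Critical Points in the Function Space

The inequality behind Theorem 3.1 also controls the rest of the landscape, as we show in Appendix A.3.

**Theorem 3.4.** *Problems (inv) and (da) have the same critical points and the same local minimizers. In particular, every critical point of (da) is invariant.*

**Remark 3.5.** The proof works for any differentiable strictly convex $\mathcal L$. It also addresses cross-entropy, which Duan & Montúfar leave open. That loss is strictly convex in the logits modulo constant vectors. Since the inputs span $\mathbb R^{d_0}$, inequality (2) is then strict unless $x\mapsto\operatorname{softmax}(Wx)$ is invariant. By Step 1 of the proof, every critical point of (da) has invariant class probabilities.

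For the squared loss, the critical points can also be listed. In the notation of Duan & Montúfar, put

$$P=(XX^{\mathrm T})^{1/2},\qquad Z=YX^{\mathrm T}P^{-1},\qquad \widetilde G=P^{-1}G,\qquad d=\operatorname{rank}\Pi,$$

$$Q=\Big(\sum_{g}\rho(g)XX^{\mathrm T}\rho(g)^{\mathrm T}\Big)^{1/2},\qquad B(\lambda)=(I+n\lambda\widetilde G\widetilde G^{\mathrm T})^{1/2}.$$

To each problem we attach an invertible matrix $S$ and a target $T$.

| Problem | $S$ | $T$ | $k=\operatorname{rank}T$ |
|---|---|---|---|
| (inv) | $P$ | $Z(I-\widetilde G\widetilde G^+)$ | $\operatorname{rank}(YX^{\mathrm T}\Pi^{\mathrm T})$ |
| (da) | $Q$ | $\lvert\mathcal G\rvert\,YX^{\mathrm T}\Pi^{\mathrm T}Q^{-1}$ | $\operatorname{rank}(YX^{\mathrm T}\Pi^{\mathrm T})$ |
| (reg) | $PB(\lambda)$ | $ZB(\lambda)^{-1}$ | $\operatorname{rank}(YX^{\mathrm T})$ |

Given an SVD $T=\sum_{i=1}^k\sigma_iu_iv_i^{\mathrm T}$ with $\sigma_1\ge\dots\ge\sigma_k>0$, and $\mathcal I\subseteq[k]$, write $T_{\mathcal I}=\sum_{i\in\mathcal I}\sigma_iu_iv_i^{\mathrm T}$. Appendix A.4 verifies the table and proves the following.

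**Proposition 3.6.** *Consider any of the three problems. If $k\le r$, its unique global minimizer is $TS^{-1}$. If $k>r$, then:*

1. *The critical points are the matrices $T_{\mathcal I}S^{-1}$ with $|\mathcal I|=r$, taken over all SVDs of $T$.*
2. *Those that retain $r$ largest singular values are global minimizers, and all others are saddles.*
3. *If $\sigma_r>\sigma_{r+1}$, then $T_{[r]}S^{-1}$ is the only local minimizer. If $\sigma_1,\dots,\sigma_k$ are distinct, there are exactly $\binom kr$ critical points.*

**Remark 3.7.** This recovers the formulas in Theorem 3.3 and Propositions 3.5, 3.8 and 3.10 of Duan & Montúfar. Their counts $\binom dr$ and $\binom{\min\{d_0,d_L\}}r$ are the cases $k=d$ and $k=\min\{d_0,d_L\}$, which are the ranks used in their proof. For generic $Y$, the first rank is $\min\{d,d_L\}$. Hence, generically, regularization adds critical points only when $d<d_L$.

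The uniqueness needed in Theorem 3.3 typically holds along the entire path (Appendix A.5).

**Proposition 3.8.** *Fix $X$ and suppose $r<\min\{d,d_L\}$. For Lebesgue-almost every $Y$, the set $\mathcal O(\lambda)$ is a single point for all $\lambda\in[0,\infty]$. For such $Y$, the regularization path is continuous and converges to the common optimum of (inv) and (da).*

## 4. Examples

**Example 4.1 (a jump in the regularization path).** Let the generator of $C_2$ act by $\operatorname{diag}(1,1,-1)$, so that $G=\operatorname{diag}(0,0,2)$. Take $X=I_3$, $Y=\operatorname{diag}(2,1,4)$ and $r=1$. The target

$$ZB(\lambda)^{-1}=\operatorname{diag}\big(2,\ 1,\ 4/\sqrt{1+12\lambda}\big)$$

has full rank for all $\lambda\ge0$, as Theorem 3.6 of Duan & Montúfar requires. By Proposition 3.6, the unique minimizer is $\operatorname{diag}(0,0,4/(1+12\lambda))$ for $\lambda<1/4$ and $\operatorname{diag}(2,0,0)$ for $\lambda>1/4$. The path jumps at $\lambda=1/4$.

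**Example 4.2 (the number of critical points).** Let the generator of $C_2$ act by $\operatorname{diag}(1,1,1,-1)$, so that $d=3$. Take $X=I_4$, $r=1$ and

$$Y=\begin{pmatrix}2&0&0&0\\0&1&0&0\end{pmatrix}.$$

All three targets are positive multiples of $Y$. Each problem therefore has two critical points, whereas $\binom dr=3$.

**Example 4.3 (a nontrivial action on the output).** Let $C_4$ act by quarter turns on both the input and output planes, and take $X=Y=I_2$ and $r=1$. Augmenting inputs and labels gives the loss $\frac12\|W-I_2\|^2$, which is minimized by the orthogonal projections of rank one. An equivariant matrix is a scalar multiple of a rotation, so the only one of rank at most one is $0$. Here the augmented and constrained optima differ.

## 5. Conclusion

Augmentation and hard-wiring agree for deep linear networks because the function space, though non-convex, contains the linear span of each of its orbits. Convexity on that span rules out non-invariant critical points, and the map $W\mapsto W\Pi$ transfers optimality and criticality from the constrained problem to the augmented one. Singular values enter only when one wants to list the solutions.

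## 6. Limitations and Future Work

The argument needs exact averaging over the group and a function class that is closed under this averaging. Nonlinear networks of fixed width generally lack the second property. Rank-bounded linear maps can also lose it when the group acts on the output, and Example 4.3 shows that Theorem 3.1 can then fail. It would be useful to have a quantitative version for augmentation by a random sample of group elements.

## A. Appendix

### A.1 Proof of Theorem 3.1

Let $W\in\mathcal M_r$. The matrix $W\Pi$ is invariant and $\operatorname{rank}(W\Pi)\le\operatorname{rank}W$, so $W\Pi\in\mathcal M_r^{inv}$. By Jensen's inequality and (1),

$$\mathcal L^{da}(W)=\frac1{|\mathcal G|}\sum_{g}\mathcal L(W\rho(g))\ \ge\ \mathcal L(W\Pi)=\mathcal L^{da}(W\Pi).\tag{2}$$

Since $\mathcal L$ is strictly convex, equality holds only if all the $W\rho(g)$ coincide, that is, only if $W$ is invariant.

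A minimizer of (da) is therefore invariant, and by (1) it minimizes (inv). Conversely, if $W_*$ minimizes (inv), then for every $W\in\mathcal M_r$,

$$\mathcal L^{da}(W)\ge\mathcal L(W\Pi)\ge\mathcal L(W_*)=\mathcal L^{da}(W_*).\tag{3}$$

So $W_*$ minimizes (da). ∎

### A.2 Proof of Theorem 3.3

This is the standard compactness argument for penalty methods and parametric minimization (cf. Courant, 1943; Berge, 1963). Comparison with the zero matrix gives

$$\mathcal L(W_j)+\lambda_j\|W_jG\|^2\le\mathcal L(0).\tag{4}$$

Thus $(W_j)$ is bounded, and it suffices to show that each limit point $W_*$ lies in $\mathcal O(\lambda)$. Since $\mathcal M_r$ is closed, $W_*\in\mathcal M_r$.

If $\lambda<\infty$, pass to the limit in $\mathcal L_{\lambda_j}(W_j)\le\mathcal L_{\lambda_j}(W)$ for each $W\in\mathcal M_r$.

If $\lambda=\infty$, then (4) forces $W_*G=0$. For each $W\in\mathcal M_r^{inv}$ we have $\mathcal L(W_j)\le\mathcal L_{\lambda_j}(W_j)\le\mathcal L_{\lambda_j}(W)=\mathcal L(W)$, and so $\mathcal L(W_*)\le\mathcal L(W)$. ∎

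### A.3 Proof of Theorem 3.4

**Step 1: non-invariant points.** Suppose $W\in\mathcal M_r$ is not invariant. The line $W_t=W\big((1-t)I+t\Pi\big)$, $t\in\mathbb R$, lies in $\mathcal M_r$. The function $\varphi(t)=\mathcal L^{da}(W_t)$ is convex, so the strict form of (2) gives

$$\varphi'(0)\le\varphi(1)-\varphi(0)<0 .$$

Hence $W$ is neither a critical point nor a local minimizer of (da).

**Step 2: invariant points.** Let $W_*\in\mathcal M_r^{inv}$. By (1), problem (inv) is the restriction of (da) to a subset. So if $W_*$ is critical or locally minimal for (da), the same holds for (inv).

Suppose $W_*$ is critical for (inv), and let $\gamma$ be a smooth curve in $\mathcal M_r$ with $\gamma(0)=W_*$. Then $\gamma\Pi$ is a smooth curve in $\mathcal M_r^{inv}$ through $W_*$. By (2), the difference $\mathcal L^{da}(\gamma(t))-\mathcal L(\gamma(t)\Pi)$ is nonnegative, and it vanishes at $t=0$. Its derivative there is thus zero, so

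$$\frac{d}{dt}\Big|_{t=0}\mathcal L^{da}(\gamma(t))=\frac{d}{dt}\Big|_{t=0}\mathcal L(\gamma(t)\Pi)=0 .$$

Hence $W_*$ is critical for (da).

Finally, suppose $W_*$ is a local minimizer of (inv). If $W\in\mathcal M_r$ is close to $W_*$, then $W\Pi$ is close to $W_*\Pi=W_*$, so (3) holds. Hence $W_*$ is a local minimizer of (da). ∎

### A.4 Proof of Proposition 3.6

We first treat plain low rank approximation (cf. Trager et al., 2020, Theorem 28).

**Lemma A.1.** *Let $T$ have rank $k>r$. Statements 1–3 of Proposition 3.6 hold, with $S=I$, for $f(A)=\|A-T\|^2$ on the matrices of rank at most $r$.*

*Proof.* Let $A$ be feasible and put $R=T-A\ne0$. If $\operatorname{rank}A<r$, choose vectors with $u^{\mathrm T}Rv\ne0$. The feasible line $A+tuv^{\mathrm T}$ shows that $A$ is not critical.

If $\operatorname{rank}A=r$, then $A$ is critical exactly when $R$ is orthogonal to every $HA+AK$, that is, when $RA^{\mathrm T}=0$ and $A^{\mathrm T}R=0$. This says that $A$ and $R$ have orthogonal row spaces and orthogonal column spaces. Equivalently, SVDs of $A$ and $R$ together form an SVD of $T$. This proves statement 1.

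Suppose $\sigma_j>\sigma_i$ for some $i\in\mathcal I$ and $j\notin\mathcal I$. Define $A(t)$ by replacing the term $\sigma_iu_iv_i^{\mathrm T}$ of $T_{\mathcal I}$ with

$$\sigma_i(u_i\cos t+u_j\sin t)(v_i\cos t+v_j\sin t)^{\mathrm T}.$$

The rank and norm of $A(t)$ are constant, so computing $\langle A(t),T\rangle$ gives

$$f(A(t))=f(T_{\mathcal I})-2\sigma_i(\sigma_j-\sigma_i)\sin^2t .$$

Also $f((1+t)T_{\mathcal I})=f(T_{\mathcal I})+t^2\|T_{\mathcal I}\|^2$. Thus $T_{\mathcal I}$ is a saddle. All remaining critical points have the value $\sum_{i>r}\sigma_i^2$. A global minimizer exists and must be one of them, so all of them are global minimizers. This proves statement 2.

If $\sigma_r>\sigma_{r+1}$, then $T_{[r]}$ does not depend on the choice of SVD. If the $\sigma_i$ are distinct, neither does any term $\sigma_iu_iv_i^{\mathrm T}$. This proves statement 3. ∎

*Proof of Proposition 3.6.* For any $S$ and $T$,

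$$\|WS-T\|^2=\langle W,WSS^{\mathrm T}\rangle-2\langle W,TS^{\mathrm T}\rangle+\|T\|^2.\tag{5}$$

For (da), the table gives $SS^{\mathrm T}=Q^2$ and $TS^{\mathrm T}=\sum_gYX^{\mathrm T}\rho(g)^{\mathrm T}$. So (5) equals $n|\mathcal G|\,\mathcal L^{da}(W)$ up to an additive constant.

For (reg), it gives $SS^{\mathrm T}=XX^{\mathrm T}+n\lambda GG^{\mathrm T}$ and $TS^{\mathrm T}=YX^{\mathrm T}$. So (5) equals $n\mathcal L_\lambda(W)$ up to an additive constant. In both cases we substitute $A=WS$, and the stated rank of $T$ is immediate.

For (inv), let the columns of $N$ be an orthonormal basis of $\ker\widetilde G^{\mathrm T}$, so that $NN^{\mathrm T}=I-\widetilde G\widetilde G^+$. Since $WG=WP\widetilde G$, the invariant matrices are exactly those of the form $W=AN^{\mathrm T}P^{-1}$. For these,

$$n\mathcal L(W)=\|AN^{\mathrm T}-Z\|^2+\text{const}=\|A-ZN\|^2+\text{const}.$$

Right multiplication by $N^{\mathrm T}$ carries the SVDs of $ZN$ bijectively to those of $T=ZNN^{\mathrm T}$. The invariant row vectors form the row space of $\Pi$, so $N^{\mathrm T}$ and $\Pi P$ have the same row space. Hence $N$ has $d$ columns, and

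$$\operatorname{rank}T=\operatorname{rank}(ZN)=\operatorname{rank}(ZP\Pi^{\mathrm T})=\operatorname{rank}(YX^{\mathrm T}\Pi^{\mathrm T}).$$

In each case, a rank-preserving linear bijection $W\leftrightarrow A$ turns the problem into plain low rank approximation. If $k\le r$, the target itself is the unique minimizer. If $k>r$, Lemma A.1 applies. ∎

### A.5 Proof of Proposition 3.8

We use the dimension count behind the non-crossing rule of von Neumann & Wigner (1929). For $r<m=\min\{p,q\}$, let $D_{p,q}$ be the set of $p\times q$ matrices with $\sigma_r=\sigma_{r+1}$, zero singular values included. By Proposition 3.6 and its proof, uniqueness can fail only if $ZN\in D_{d_L,d}$, or if $Z\in D_{d_L,d_0}B(\lambda)$ for some finite $\lambda\ge0$.

Consider the triples $(U,\sigma,V)$ in which $\sigma\in\mathbb R^m$, and $U\in\mathbb R^{p\times m}$ and $V\in\mathbb R^{q\times m}$ have orthonormal columns. They form a manifold of dimension $(p+q)m-m^2=pq$. When $\sigma_r=\sigma_{r+1}$, rotating columns $r$ and $r+1$ of both $U$ and $V$ by a common angle leaves $U\operatorname{diag}(\sigma)V^{\mathrm T}$ unchanged, so we may arrange that $U_{1r}=0$. The conditions $\sigma_r=\sigma_{r+1}$ and $U_{1r}=0$ define a submanifold of codimension two. Thus $D_{p,q}$ lies in a smooth image of a manifold of dimension $pq-2$, and has measure zero.

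The parameter $\lambda$ adds only one dimension, so $\bigcup_{\lambda\ge0}D_{d_L,d_0}B(\lambda)$ also has measure zero. The maps $Y\mapsto Z$ and $Y\mapsto ZN$ are linear surjections, so the exceptional $Y$ form a null set. The last assertion follows from Theorems 3.1 and 3.3. ∎
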